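\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{microtype}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\OPT}{\mathrm{OPT}}

\title{A Short Proof of the FPTAS for Cardinality-Constrained\\Randomized Assortments with Balanced Market Share}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A seller with $n$ products shows each customer a random assortment of at most $K$ of them, and the customer chooses according to the multinomial-logit (MNL) model. Balanced market share (BMS) demands that every product that sells at all sells at least $\alpha$ times as much as the best seller. Deng, Li, and Liu proved that revenue maximization in this model has a fully polynomial-time approximation scheme (FPTAS) that meets both constraints exactly. Their proof combines three geometric grids with an approximate knapsack algorithm. We give a simpler proof in which the sales vector is rounded only once. We divide the display limit into equal units, shrink an optimal solution by $1-\varepsilon$, and round each product's usage up to a whole number of units. This one step supplies the balance scale, the sales levels, and a knapsack problem that can be solved exactly. The resulting policy earns at least $1-\varepsilon$ times the optimum and uses at most $n+1$ assortments. It is computed with $O(n^5/(K\varepsilon^4))$ arithmetic operations, regardless of $\alpha$ and the product parameters. We also include short verifications of the compact formulation and the NP-completeness theorem of the same authors.
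\end{abstract}

\section{Introduction}\label{sec:intro}

In assortment optimization, a seller decides which part of a catalog $N=\{1,\ldots,n\}$ a customer gets to see. Each product $i$ has a revenue $r_i>0$ and an attractiveness $v_i>0$. Under the multinomial-logit (MNL) model, a customer who sees $S\subseteq N$ buys $i\in S$ with probability $v_i/d(S)$, where $d(S)=1+\sum_{j\in S}v_j$, and otherwise leaves. A policy draws the assortment from a distribution $q=(q_S)$. The resulting sales and revenue are
\[
 x_i=\sum_{S\ni i}q_S\frac{v_i}{d(S)},\qquad R(q)=\sum_{i\in N}r_ix_i.
\]

To keep sales from becoming too uneven, El Housni, Feng, and Topaloglu~\cite{EFT} proposed the \emph{balanced market share} constraint with parameter $\alpha\in(0,1]$:
\begin{equation}
 x_i>0\quad\Longrightarrow\quad x_i\ge\alpha x_j\qquad(i,j\in N).\tag{BMS}
\end{equation}
They maximize revenue under this constraint in polynomial time when every assortment is allowed. Deng, Li, and Liu~\cite{DLL} treat the case in which a display holds at most $K$ products:
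\begin{equation}
 q_S>0\quad\Longrightarrow\quad |S|\le K.\tag{C}
\end{equation}
Call a policy \emph{feasible} if it satisfies (BMS) and (C), and let $\OPT$ be the largest revenue of a feasible policy. For computational statements, all data are rational and $K\in\{1,\ldots,n\}$.

The three theorems below are from~\cite{DLL}, apart from the explicit bounds on support size and operation count. Our contribution is a simpler proof of the third. The first replaces policies by vectors with $n$ coordinates. Write $x_0=1-\sum_{i\in N}x_i$ for the probability of no purchase.

\begin{theorem}[Compact formulation]\label{thm:sales}
The substitution $w_i=x_i/x_0$ maps the feasible policies onto the feasible set of
\begin{align}
 \max\quad &F(w):=\frac{\sum_i r_iw_i}{1+\sum_iw_i}\label{eq:obj}\\
 \text{s.t.}\quad &0\le w_i\le v_i &&(i\in N),\label{eq:caps}\\
 &\sum_i\frac{w_i}{v_i}\le K,\label{eq:rank}\\
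 &w_i>0\ \Longrightarrow\ w_i\ge\alpha w_j &&(i,j\in N),\label{eq:bms}
\end{align}
and $R(q)=F(w)$. From a feasible rational $w$, one can compute in polynomial time a corresponding rational policy that uses at most $n+1$ assortments.
\end{theorem}

The second says that this small program is still hard.

\begin{theorem}[Hardness]\label{thm:hardness}
Deciding whether $\OPT\ge H$ for a given rational $H$ is NP-complete, and it remains so for $\alpha=1$ and $K=2$.
\end{theorem}

The third, our main subject, says that it can be approximated to any accuracy.

\begin{theorem}[FPTAS with exact feasibility]\label{thm:fptas}
There is an algorithm that, given an instance and a rational $\varepsilon\in(0,1)$, returns a rational policy that satisfies \textup{(BMS)} and \textup{(C)} exactly, uses at most $n+1$ assortments, and has revenue at least $(1-\varepsilon)\OPT$. It performs $O(n^5/(K\varepsilon^4))$ arithmetic operations on numbers of polynomial length, so its running time is polynomial in the input length and $1/\varepsilon$.
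\end{theorem}

Constraint~\eqref{eq:bms} says that the positive coordinates of $w$ lie in some band $[\tau,\tau/\alpha]$. The proof of Theorem~\ref{thm:fptas} in~\cite{DLL} starts from this band. It bounds the optimal $\tau$, rounds $\tau$ to a geometric grid, rounds the coordinates to a second grid, and rounds the revenue to a third. The knapsack problem that remains has arbitrary rational sizes, so its profits are rounded as well. The four losses are then multiplied.

We start from the budget~\eqref{eq:rank} instead. Shrinking $w$ by $1-\varepsilon$ frees enough of it to round every $w_i/v_i$ \emph{up} to a multiple of $1/M$, where $M=\lceil n/(\varepsilon K)\rceil$. This may destroy balance. To restore it, let $\tau$ be the least positive rounded coordinate and clip all coordinates at $\tau/\alpha$. Since we rounded up, clipping takes no coordinate below $(1-\varepsilon)w_i$. Now $\tau$ is automatically one of the $nM$ numbers $v_ij/M$, so there is no scale to locate or approximate. Each coordinate is determined by $\tau$ and its share of the budget, so the band needs no grid. The shares are small integer multiples of $1/M$, so the knapsack problem is solved exactly. We still guess the revenue, but the error of that guess is averaged with the rounding loss and does not compound it.

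Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:model} fixes conventions. Sections~\ref{sec:sales} and~\ref{sec:hardness} prove Theorems~\ref{thm:sales} and~\ref{thm:hardness}. Section~\ref{sec:fptas} proves Theorem~\ref{thm:fptas} and does not depend on Section~\ref{sec:hardness}. Section~\ref{sec:conclusion} concludes.

\section{Related work}\label{sec:related}

The closest work is that of Deng, Li, and Liu~\cite{DLL}, which contains the only earlier FPTAS for this problem that we know of. We keep their outer plan of solving a multiple-choice knapsack problem for each band and each revenue level. Our proofs of Theorems~\ref{thm:sales} and~\ref{thm:hardness} use their constructions, namely reweighting by MNL denominators and a Subset Sum reduction with an anchor product. There we only shorten the verification, by removing dummy coordinates from the first and case distinctions from the second. Their further results on prescribed supports and threshold structure are not needed here.

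El Housni, Feng, and Topaloglu~\cite{EFT} introduced BMS, building on the sales-based formulations of~\cite{GRS,Topaloglu}. For the model without (C), they anchor the band at an attractiveness value and modify the other attractiveness values to fit it~\cite[Section~3]{EFT}. Our clipping step is that device, applied to rounded coordinates. They also give an FPTAS for a different problem, an upper bound on their dynamic model with inventories.

The other tools are classical. The decomposition in Section~\ref{sec:sales} is Madow's systematic sampling~\cite{Madow}. Linearizing a ratio at a trial value is standard in fractional programming~\cite{Dinkelbach} and in MNL optimization~\cite{RSS}. Rounding followed by dynamic programming is standard for knapsack problems~\cite{KPP}, and D\'esir, Goyal, and Zhang use it for capacitated assortments~\cite{DGZ}. What we add is Lemma~\ref{lem:round}, which shows that rounding the budget also discretizes the balance constraint. One consequence is an operation count independent of $r$, $v$, and $\alpha$, whereas the grid lengths in~\cite{DLL} depend logarithmically on these data. The algorithm of~\cite{DLL} has a milder dependence on $n$, so we do not claim that ours is faster.

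\section{Model and conventions}\label{sec:model}

An instance consists of positive rationals $(r_i,v_i)_{i\in N}$, a rational $\alpha\in(0,1]$, and an integer $1\le K\le n$. These numbers, and $H$ or $\varepsilon$ where present, are given in binary. From now on a \emph{policy} is a distribution on the subsets of $N$ of size at most $K$, the empty set included, so (C) always holds. It is output as a list of assortments with their probabilities. Its purchase probabilities satisfy
\begin{equation}\label{eq:x}
 x_0=\sum_S\frac{q_S}{d(S)}>0,\qquad
 x_i=v_i\sum_{S\ni i}\frac{q_S}{d(S)},\qquad
 x_0+\sum_{i\in N}x_i=1.
\end{equation}
A vector $w$ is \emph{feasible} if it satisfies \eqref{eq:caps}--\eqref{eq:bms}. Its \emph{support} is $\{i:w_i>0\}$, and we write $|w|=\sum_iw_i$. Comparisons and floors count as arithmetic operations.

\section{Attainable sales and their implementation}\label{sec:sales}

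\begin{proof}[Proof of Theorem~\ref{thm:sales}]
Let $q$ be a policy and $w_i=x_i/x_0$. By~\eqref{eq:x}, the numbers $p_S=q_S/(x_0d(S))$ form a distribution on sets of size at most $K$, under which $i\in S$ has probability $w_i/v_i$. Hence \eqref{eq:caps} and~\eqref{eq:rank} hold. Also $x_i=w_i/(1+|w|)$, so $R(q)=F(w)$, and (BMS) holds exactly when \eqref{eq:bms} does.

Conversely, let $w$ be feasible, and put $Z_i=\sum_{j\le i}w_j/v_j$, with $Z_0=0$. Draw $\theta$ uniformly from $[0,1)$ and define a random set $S$ by
\[
 \mathbf 1[i\in S]=\lfloor Z_i+\theta\rfloor-\lfloor Z_{i-1}+\theta\rfloor.
\]
The right-hand side is $0$ or $1$ by~\eqref{eq:caps}. Its mean is $w_i/v_i$, because $\mathbb E\lfloor a+\theta\rfloor=a$ for every real $a$. Summing over $i$ gives $|S|=\lfloor Z_n+\theta\rfloor\le K$ by~\eqref{eq:rank}. Let $p$ be the law of $S$. Since $\mathbb E\,d(S)=1+|w|$, the numbers
\[
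 q_S=\frac{p_S\,d(S)}{1+|w|}
\]
form a policy, and \eqref{eq:x} gives $x_i/x_0=w_i$. Finally, the points $\lceil Z_i\rceil-Z_i$ $(i\in N)$ cut $[0,1)$ into at most $n+1$ intervals, on each of which $S$ is constant. So $q$ uses at most $n+1$ assortments, and for rational $w$ it is rational and is computed with $O(n^2)$ operations on numbers of polynomial length.
\end{proof}

Given $w\ge0$, condition~\eqref{eq:bms} reads $w_i(w_i-\alpha w_j)\ge0$. The feasible set is therefore compact, and $\OPT$ is attained.

\section{Exact optimization is hard}\label{sec:hardness}

\begin{proof}[Proof of Theorem~\ref{thm:hardness}]
The condition $F(w)\ge H$ is the linear inequality $\sum_i(r_i-H)w_i\ge H$. For membership in NP, guess the support $A$ and replace~\eqref{eq:bms} by $w_i=0$ $(i\notin A)$ and $w_i\ge\alpha w_j$ $(i,j\in A)$. What remains is a rational system of linear inequalities, whose solvability is decidable in polynomial time~\cite{Khachiyan}.

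For hardness we use Subset Sum: given positive integers $a_1,\ldots,a_{n-1}$ and $B$, with $n\ge2$, it is NP-complete to decide whether some of the $a_i$ sum to $B$~\cite{GJ}. Put $b_i=a_i/B$ and
\[
 \alpha=1,\quad K=2,\quad H=3,\qquad (r_i,v_i)=(3+b_i,\,1/b_i)\quad(i<n),\qquad (r_n,v_n)=(5,1).
\]
Every feasible $w$ satisfies
\[
 \sum_{i\in N}(r_i-3)w_i=w_n+\sum_{i\in N}\frac{w_i}{v_i}\le1+2.
\]
Thus $F(w)\ge3$ exactly when both bounds are tight, that is, when $w_n=1$ and $\sum_{i<n}b_iw_i=1$. As $\alpha=1$, such a $w$ is a $0/1$ vector, and it selects integers that sum to $B$. Conversely, if $\sum_{i\in T}a_i=B$, then $v_i\ge1$ for $i\in T$, so the incidence vector of $T\cup\{n\}$ is feasible and makes both bounds tight.
\end{proof}

\section{An FPTAS from integer budgets}\label{sec:fptas}

We first describe a finite family of feasible vectors that approximates every feasible vector. We then search this family with an exact dynamic program.

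\subsection{Rounding the budget}

Let $M=\lceil n/(\varepsilon K)\rceil$, and regard the budget in~\eqref{eq:rank} as $KM$ units of size $1/M$. An \emph{allocation} is a vector $m\in\{0,1,\ldots,M\}^n$ with $\sum_im_i\le KM$. With $j$ units, product $i$ can reach the level $v_ij/M$. Let
\[
 \mathcal T=\{v_ij/M:\ i\in N,\ j=1,\ldots,M\}
\]
be the set of positive levels. For $\tau\in\mathcal T$, fit each level to the band $[\tau,\tau/\alpha]$ by setting
\[
 g_i(\tau,j)=
 \begin{cases}
  \min\{v_ij/M,\ \tau/\alpha\}&\text{if }v_ij/M\ge\tau,\\
  0&\text{otherwise},
 \end{cases}
\]
and write $g(\tau,m)=(g_i(\tau,m_i))_{i\in N}$. For every allocation $m$, the vector $g(\tau,m)$ is feasible: its positive coordinates lie in the band, and $g_i(\tau,m_i)/v_i\le m_i/M$.

\begin{lemma}[Round up and clip]\label{lem:round}
For every feasible $w\ne0$, there are $\tau\in\mathcal T$ and an allocation $m$ such that $g(\tau,m)$ has the same support as $w$ and $g(\tau,m)\ge(1-\varepsilon)w$ in every coordinate.
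\end{lemma}

\begin{proof}
Set $m_i=\lceil(1-\varepsilon)Mw_i/v_i\rceil$. Then $m_i\le M$ and $\sum_im_i\le(1-\varepsilon)KM+n\le KM$, so $m$ is an allocation. The level $u_i=v_im_i/M$ is at least $(1-\varepsilon)w_i$, and it is positive exactly when $w_i$ is. Let $\tau=u_k$ be the smallest positive $u_i$. Since $w_k>0$, balance gives
\[
 \tau/\alpha\ge(1-\varepsilon)w_k/\alpha\ge(1-\varepsilon)w_i\qquad(i\in N).
\]
Hence $g_i(\tau,m_i)=\min\{u_i,\tau/\alpha\}\ge(1-\varepsilon)w_i$ on the support of $w$, and $g_i(\tau,m_i)=0$ elsewhere.
\end{proof}

\subsection{Linearized revenue and the algorithm}

For a trial revenue $\rho$, let $G_\rho(w)=\sum_i(r_i-\rho)w_i$. The true revenue is a weighted average of $G_\rho(w)$ and $\rho$:
\begin{equation}\label{eq:avg}
 F(w)=\frac{G_\rho(w)+\rho\,|w|}{1+|w|}.
\end{equation}
Let $L=\max_ir_iv_i/(1+v_i)$. Always displaying the best single product is feasible and earns $L$, while no product contributes more than $L$ to the revenue of any assortment. Hence $L\le\OPT\le KL$. Our trial revenues are
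\[
 \mathcal P=\{j\varepsilon L:\ j=1,\ldots,\lfloor K/\varepsilon\rfloor\}.
\]

For fixed $\tau$ and $\rho$, we maximize $G_\rho(g(\tau,m))$ over allocations exactly. For $b=0,\ldots,KM$, let $V_i(b)$ be the largest contribution of products $1,\ldots,i$ when they share at most $b$ units. Then $V_0(b)=0$ and
\begin{equation}\label{eq:dp}
 V_i(b)=\max_{j=0,\ldots,\min\{b,M\}}\bigl\{V_{i-1}(b-j)+(r_i-\rho)\,g_i(\tau,j)\bigr\}.
\end{equation}
Tracing back from $V_n(KM)$ gives a maximizing allocation.

\begin{algorithm}[H]
\caption{Integer-budget FPTAS}\label{alg:fptas}
\begin{algorithmic}[1]
\Require An instance and a rational $\varepsilon\in(0,1)$
\For{$(\tau,\rho)\in\mathcal T\times\mathcal P$}
 \State Use~\eqref{eq:dp} to find an allocation $m$ maximizing $G_\rho(g(\tau,m))$, and record $g(\tau,m)$.
\EndFor
\State \Return the policy given by Theorem~\ref{thm:sales} for a recorded vector with the largest $F$.
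\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:fptas}]
Every recorded vector is rational and feasible. By Theorem~\ref{thm:sales}, Algorithm~\ref{alg:fptas} therefore returns a rational feasible policy on at most $n+1$ assortments.

To bound its revenue, round $\OPT$ down to a multiple $\rho$ of $\varepsilon L$. Since $L\le\OPT\le KL$, we have $\rho\in\mathcal P$ and
\[
 (1-\varepsilon)\OPT\le\rho\le\OPT.
\]
Take an optimal vector $w^\star$, and obtain $w$ from it by zeroing the coordinates with $r_i<\rho$. Then $w$ is feasible and
\[
 G_\rho(w)\ge G_\rho(w^\star)\ge G_{\OPT}(w^\star)=\OPT,
\]
where the equality is~\eqref{eq:avg} with trial revenue $\OPT$. In particular $w\ne0$, so Lemma~\ref{lem:round} provides $\tau$ and $m$. The coefficients $r_i-\rho$ are nonnegative on the common support of $w$ and $g(\tau,m)$. Thus the vector $\widetilde w$ recorded for $(\tau,\rho)$ satisfies
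\[
 G_\rho(\widetilde w)\ge G_\rho(g(\tau,m))\ge(1-\varepsilon)G_\rho(w)\ge(1-\varepsilon)\OPT.
\]
By~\eqref{eq:avg}, $F(\widetilde w)$ is a weighted average of two numbers that are both at least $(1-\varepsilon)\OPT$. This proves the guarantee.

There are at most $nMK/\varepsilon$ pairs $(\tau,\rho)$, and \eqref{eq:dp} takes $O(nKM^2)$ operations for each. Since $K\le n$, we have $M\le2n/(\varepsilon K)$, so the total is $O(n^5/(K\varepsilon^4))$. Each table entry is a sum of at most $n$ terms $(r_i-\rho)g_i(\tau,j)$, so all numbers have polynomial length.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For MNL assortments with a display limit and balanced market share, the balance constraint needs no discretization of its own. Once each product's use of the display budget is rounded up, the least positive level determines a band, and clipping to that band stays within the loss already paid. The FPTAS then consists of one exact recurrence, run for each level and each trial revenue. We do not address the question of Deng, Li, and Liu~\cite{DLL} about constraints more general than a cardinality limit.

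\end{document}
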